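# An Equilibrium Characterization of Information Loss in Adaptive-Liquidity Markets

Claude

*Autonomous unpublished manuscript*

Adaptive-liquidity market makers deepen as volume accumulates, and pay for the depth by letting prices sum to more than one. Li and Wortman Vaughan [2013] count this *overround* as lost information. We determine what is lost in equilibrium. In our model, $N$ risk-neutral traders with a common prior, finite signals, and a fixed discount factor arrive at random and trade publicly, alongside an unending stream of bounded noise orders. Accuracy is measured by long-run time averages.

We show that every bounded-loss duality-based market with zero overround can be held at an almost completely wrong price in all equilibria. Adaptive liquidity rules this out. For affiliated signals and monotone outcomes, every market in the class of Li and Wortman Vaughan with prices at most 1 and overround $t\in(2^{-N},1]$ has worst-case mean squared error $\Theta(\min\{1,Nt/\ln(e/t)\})$. If the signals also determine the outcome, a suitably tapered price space loses nothing at an overround of order $(\log N)/N$, which is optimal for two outcomes. Finally, one path-dependent market with an arbitrarily small subsidy aggregates every separable, monotone affiliated, or conditionally independent environment in every equilibrium. Equilibria exist throughout.

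Additional Key Words and Phrases: Automated market makers, prediction markets, information aggregation, influences of variables

## 1. INTRODUCTION

Suppose a firm runs a market on whether a product will ship on time. A few engineers each know part of the answer, and many other employees buy "on time" out of loyalty. The firm hopes that the engineers will correct the price. But an engineer who knows that the product is late may prefer to leave the price high, so that she can keep betting against her colleagues on good terms.

Adaptive liquidity was introduced for a different reason, which was to spare the operator from choosing the depth of the market in advance [Othman et al. 2010]. Li and Wortman Vaughan [2013] characterized a broad class of such markets through a *price space* that curves outward from the probability simplex. Since prices then sum to more than one, a whole set of beliefs is consistent with no trade. They use the size of this set to measure information loss, and weigh it against profit. On that measure, zero overround is ideal.

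The measure describes one myopic trader facing one price. It does not say how close prices come to the pooled information of many strategic traders. We answer that question for the game in Section 3.1, which has a common prior, finite signals, public trades, discounting, and bounded noise orders. All limits are time averages at a fixed discount factor.

- **Some overround is necessary.** In a bounded-loss duality-based market without it, suitable noise and a patient, frequent trader keep the price of an impossible outcome near 1 in every equilibrium (Theorem 4.1). In an adaptive market, the reward for correcting a price grows with volume until it exceeds anything gained by waiting. Prices must then respect every trader's posterior (Theorem 3.1).
- **The cost of overround grows with the number of traders.** For affiliated signals and monotone outcomes, we find the worst-case equilibrium error, up to absolute constants, of every market in the class with prices and overround at most 1 (Theorem 4.2). The belief set suggests a squared error of $t^2$. In fact an overround of order $(\log N)/N$ already permits constant error.
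- **The cost can be removed.** If the signals determine the outcome and are separable or monotone affiliated, a price space that tapers suitably at the vertices aggregates exactly (Theorem 5.1). For two outcomes and unrestricted priors we identify the largest such space, up to its boundary (Theorem 5.3). By dropping path independence, we obtain one market that works for any number of traders, discount factor, and noise bound, even if the signals leave the outcome uncertain (Theorem 5.4).

Section 2 reviews the markets and earlier work. Section 3 characterizes equilibrium prices, Section 4 computes information loss, and Section 5 designs markets that have none.

## 2. BACKGROUND AND RELATED WORK

There are $n\ge2$ outcomes, and security $i$ pays \$1 in outcome $i$. Traders may only buy. We write $\Delta_n$ for the simplex, $\mathbf e_i$ for its vertices, $\|\cdot\|$ for the 1-norm, $\preceq$ for the coordinatewise order, and $(\cdot)_+$ for the positive part.

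### 2.1. Duality-Based Buy-Only Markets

Following Abernethy et al. [2013] and Li and Wortman Vaughan [2013], a *duality-based market* in state $\mathbf q\in\mathbb R^n_+$ charges $C(\mathbf q+\mathbf r)-C(\mathbf q)$ for the bundle $\mathbf r\in\mathbb R^n_+$, where
$$C(\mathbf q)=\max_{\mathbf p\in\mathbb Y}\ \mathbf p\cdot\mathbf q-R(\mathbf p).$$
Here $\mathbb Y$ is compact and convex, $R$ is bounded, closed and convex, and the maximizer $\mathbf p(\mathbf q)=\nabla C(\mathbf q)$ is unique, hence continuous in $\mathbf q$.

Let $\mathrm{extend}(\mathbb Y)$ be the set of points $\preceq$ some point of $\mathbb Y$. Put
$$t(\mathbf p)=\sum_ip_i-1,\qquad v(\mathbf p)=1-\max_ip_i .$$
We assume $\Delta_n\subseteq\mathrm{extend}(\mathbb Y)$, which bounds the loss, and $t\ge0$ on $\mathbb Y$, which prevents arbitrage. We also assume $\mathbb Y\subseteq[0,1]^n$, so that no security costs more than it can pay. The *overround* of the market is $\max_{\mathbb Y}t(\mathbf p)$. This is the 1-norm information loss of Li and Wortman Vaughan.

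We call a duality-based market an *LV market* if it satisfies their liquidity axiom: for each $\mathbf r$, $\mathbf p(\mathbf q+\mathbf r)-\mathbf p(\mathbf q)\to\mathbf 0$ as $\|\mathbf q\|\to\infty$.

The axiom holds whenever $\mathbf p\cdot\mathbf u$ has a unique maximizer on $\mathbb Y$ for each nonzero $\mathbf u\succeq\mathbf 0$. Indeed, if $\|\mathbf q\|\to\infty$ and $\mathbf q/\|\mathbf q\|\to\mathbf u$, both prices converge to that maximizer because $R$ is bounded.

An example is the *ball market* with parameter $\gamma\in(0,1]$, in which $R$ is a positive multiple of $\|\mathbf p\|_2^2$ and
$$\mathbb Y=\{\mathbf p\succeq\mathbf 0: 0\le t(\mathbf p)\le\gamma(1-\|\mathbf p\|_2^2)\}.$$
Maximizers are unique, since the midpoint of two of them would satisfy the last inequality strictly and could be improved. This market has $t(\mathbf p)\le2\gamma v(\mathbf p)$, and points with equal coordinates show that its overround is at least $\gamma/5$.

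### 2.2. Information Aggregation

The closest earlier result is due to Ostrovsky [2012]. He proved that market scoring rules aggregate *separable* securities in every Nash equilibrium, and Chen et al. [2012] treat several securities at once. These markets have neither a spread nor noise traders. Ostrovsky also allows noise in a second model, but prices there are set by Bayesian market makers who know the prior and the equilibrium and have no loss bound. We borrow his idea of comparing continuation values with immediately available profits. Later work adds ambiguity [Galanis et al. 2024] and costly signals [Galanis and Mikhalishchev 2024].

Spreads are usually seen as an obstacle. Iyer et al. [2014] obtain aggregation under a smoothness condition that excludes a limiting spread, and Lee [1998] and Romano [2007] show that transaction costs cause informational cascades.

Further adaptive designs appear in Othman and Sandholm [2012], Abernethy et al. [2014], and Nueve et al. [2026]. We know of no earlier equilibrium aggregation theorem for adaptive-liquidity markets.

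## 3. AN EQUILIBRIUM CHARACTERIZATION

### 3.1. The Trading Game

An *environment* consists of a finite set $S$ of signal profiles $s=(s_1,\dots,s_N)$, a common prior $\mu$ on $S$, and a map $\mathbf f:S\to\Delta_n$. Given $s$, the outcome $X$ has law $\mathbf f(s)$. Trader $j$ observes $s_j$.

The market starts in a state $\mathbf q_0$. In period $k=1,2,\dots$ it posts a differentiable cost schedule $c_k$ with $c_k(\mathbf 0)=0$, which may depend on the history. Its prices are $\mathbf p_k=\nabla c_k(\mathbf 0)$. A mover $J_k\in\{0,\dots,N\}$ is then drawn independently, with fixed probabilities $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_N>0$. The mover buys a bundle $\mathbf r_k$, and $\mathbf q_k=\mathbf q_{k-1}+\mathbf r_k$. Movers and bundles are public, and $\mathcal F_k$ denotes the history through period $k$.

Mover 0 is noise. Its bundle has norm at most $\eta$ and is drawn from a finitely supported distribution that may depend in any way on the public history. The other movers choose from the grid $\{0,2^{-k},2\cdot2^{-k},\dots,4^k\}^n$. This grid becomes arbitrarily fine and large, and its purpose is to guarantee that equilibria exist.

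The mover's profit is $x_k=r_{k,X}-c_k(\mathbf r_k)$. As in Dimitrov and Sami [2008] and Ostrovsky [2012], trader $j$ maximizes $\mathbb E\sum_{k:J_k=j}\delta^kx_k$, and we fix $\delta\in(0,1)$. An *equilibrium* is a Nash equilibrium in behavior strategies with $\mathbb E\sum_k\delta^k|x_k|<\infty$. A deviation is evaluated by the lim sup of its expected partial sums.

For nonnegative random variables $Z_k$, write
$$\operatorname{avg}Z_k=\limsup_{T\to\infty}\frac1T\sum_{k\le T}\mathbb EZ_k .$$
A market *aggregates* an environment if $\operatorname{avg}\|\mathbf p_k-\mathbf f(s)\|=0$ in every equilibrium, for every initial state, arrival probabilities, discount factor, and noise rule.

### 3.2. Adaptive Markets

The first half of our characterization does not need path independence. Define the *slippage* on $a$ shares by
$$\mathrm{sl}_k(a)=\max_i\big(c_k(a\mathbf e_i)/a-p_{k,i}\big)_+ .$$

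**PROPERTY 1 (BOUNDED LOSS).** *There is an $L$ such that $W_k:=L-\sum_{l\le k}x_l\ge0$ for every $k\ge0$, history, and outcome.*

**PROPERTY 2 (REGULAR PRICES).** *There is a $P$ such that always $\nabla c_k\in[0,P]^n$. Moreover, $\mathrm{sl}_k(a)\to0$ as $a\to0$, uniformly over periods and histories.*

**PROPERTY 3 (LIQUIDITY ADAPTATION).** *For all $a,\epsilon>0$ there is a nondecreasing function $B(k)=o(k)$ such that $\mathrm{sl}_k(a)\le\epsilon$ whenever $\|\mathbf q_{k-1}\|\ge B(k)$.*

A market with all three properties is *adaptive*. Every LV market is adaptive. Property 1 follows from $C(\mathbf q)\ge\max_iq_i-\sup R$. By convexity, slippage is at most $\max_i[p_i(\mathbf q+a\mathbf e_i)-p_i(\mathbf q)]$, which is nondecreasing in $a$. This gives Property 3 with constant $B$. It also makes slippage small outside a compact set for all $a\le1$, and uniform continuity inside that set gives Property 2.

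### 3.3. The Characterization Theorem

Let $\nu$ be a distribution on $S$. Its *private posteriors* are the vectors $\mathbb E_\nu[\mathbf f\mid s_j=\sigma]$, over all $j$ and $\sigma$ with $\nu(s_j=\sigma)>0$. Its *envelope* $\mathbf z(\nu)$ is their coordinatewise maximum. Thus $\mathbf z(\nu)\preceq\mathbf p$ says that every private posterior lies in the belief set at $\mathbf p$.

In these terms, $(S,\mathbf f)$ is *separable* in Ostrovsky's sense if $\mathbf z(\nu)\in\Delta_n$ only when $\mathbf f$ is constant on the support of $\nu$.

Let $\mu_\infty$ be the law of $s$ given the entire history $\mathcal F_\infty$, and let $\boldsymbol\pi=\mathbb E_{\mu_\infty}\mathbf f$. The next theorem shows that, up to its boundary, the price space determines the beliefs at which learning can stop.

**THEOREM 3.1.**
1. *In every equilibrium of an adaptive market, $\operatorname{avg}\|(\mathbf z(\mu_\infty)-\mathbf p_k)_+\|=0$. In an LV market it follows that $\mathbf z(\mu_\infty)\in\mathrm{extend}(\mathbb Y)$ almost surely.*
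2. *Conversely, suppose that a duality-based market has $\mathbf z(\mu)/\theta\in\mathrm{extend}(\mathbb Y)$ for some $\theta\in(0,1)$. Then there is an initial state from which, without noise, it is an equilibrium for nobody to trade, for every $\delta$.*

The proof bounds the traders' combined continuation value from both sides. It is at least the profit from correcting a mispricing now. On average, it is at most what the noise orders pay in. Put
$$y_k=x_k\mathbf 1[J_k\ne0],\qquad g_k=c_k(\mathbf r_k)\mathbf 1[J_k=0],\qquad V_k=\mathbb E\Big[\sum_{l\ge k}\delta^{l-k}y_l\,\Big|\,\mathcal F_{k-1}\Big].$$
Let $\mathbf b^j_k$ be the law of $X$ given $\mathcal F_{k-1}$ and $s_j$.

**LEMMA 3.2.** *Consider an equilibrium of a market with Bounded Loss and $\nabla c_k\in[0,P]^n$.*

*(a) Each trader's share of $V_k$ is nonnegative. If $a\mathbf e_i$ is on the grid of period $k$, then for each $j$,*
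$$V_k\ge\lambda_j\,a\,\mathbb E\big[(b^j_{k,i}-p_{k,i}-\mathrm{sl}_k(a))_+\mid\mathcal F_{k-1}\big].$$

*(b) For every bounded stopping time $\tau$,*
$$(1-\delta)\,\mathbb E\sum_{k\le\tau}V_k\le L+\mathbb E\sum_{k\le\tau}g_k+\frac{P\eta}{1-\delta}.$$

PROOF. (a) At any public history of positive probability, a trader can stop trading forever, so her share is nonnegative. Trader $j$ can also buy $a\mathbf e_i$ if she moves in period $k$ and expects the purchase to be profitable, and then stop. This earns at least the stated amount.

(b) Since $\{\tau\ge k\}\in\mathcal F_{k-1}$ and $(1-\delta)\sum_{k=1}^m\delta^{l-k}=\delta^{l-m}-\delta^l$, exchanging sums gives
$$(1-\delta)\,\mathbb E\sum_{k\le\tau}V_k+\delta V_1=\mathbb E\sum_{l\ge1}\delta^{(l-\tau)_+}y_l .$$
We have $V_1\ge0$ and $y_l\le x_l+g_l=W_{l-1}-W_l+g_l$. The weights $\delta^{(l-\tau)_+}$ are nonincreasing and at most 1, and $W_l\ge0$. By summation by parts, the terms $W_{l-1}-W_l$ contribute at most $W_0=L$. The terms $g_l$ with $l>\tau$ contribute at most $P\eta/(1-\delta)$. □

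PROOF OF THEOREM 3.1. (1) Fix $j$, $i$, and $\epsilon>0$. Choose integer powers of two $a$ and $a'$ such that $\mathrm{sl}_k(a)\le\epsilon$ always and $a'\ge1/\epsilon$. Let $B$ be given by Property 3 for $a'$ and $\epsilon$.

For a horizon $T$, let $\tau$ be the number of periods $k\le T$ with $\|\mathbf q_{k-1}\|<B(T)$. Volume never decreases, so $\tau$ is a stopping time and $\sum_{k\le\tau}g_k\le P(B(T)+\eta)$. Lemma 3.2(b) gives
$$\mathbb E\sum_{k\le\tau}V_k=o(T),\qquad\mathbb E\sum_{k\le T}V_k\le\frac{P\eta T}{1-\delta}+O(1).$$

Apply Lemma 3.2(a) with $a$ when $k\le\tau$ and with $a'$ when $\tau<k\le T$. In both cases slippage is at most $\epsilon$, and the bundle is on the grid in all but finitely many periods. Hence
$$\sum_{k\le T}\mathbb E(b^j_{k,i}-p_{k,i})_+\le\epsilon T+\frac{\epsilon P\eta T}{\lambda_j(1-\delta)}+o(T).$$
Since $\epsilon$ is arbitrary, $\operatorname{avg}(b^j_{k,i}-p_{k,i})_+=0$.

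Play is independent of $X$ given $s$. By martingale convergence, $\mathbf b^j_k\to\mathbf b^j_\infty=\mathbb E_{\mu_\infty}[\mathbf f\mid s_j]$ in $L^1$, so also $\operatorname{avg}(b^j_{\infty,i}-p_{k,i})_+=0$.

Let $m>0$ be the least nonzero number of the form $\mu_\infty(s_j=\sigma)$. Then
$$\sum_j\mathbb E[(b^j_{\infty,i}-p_{k,i})_+\mid\mathcal F_\infty]\ge m\,(z_i(\mu_\infty)-p_{k,i})_+ .$$
Therefore $\operatorname{avg}(z_i(\mu_\infty)-p_{k,i})_+\le\Pr(m<\epsilon)$ for every $\epsilon>0$, which proves the first claim. In an LV market, the distance from $\mathbf z(\mu_\infty)$ to the closed set $\mathrm{extend}(\mathbb Y)$ is at most $\|(\mathbf z(\mu_\infty)-\mathbf p_k)_+\|$ for each $k$. This proves the second.

(2) Write $\mathbf z=\mathbf z(\mu)$. On $\mathbb R^n_+$ we have
$$C(\mathbf q)-\mathbf z\cdot\mathbf q\ge(1-\theta)\max_iq_i-\sup R,$$
so the left side has a minimizer $\mathbf q_0$. The first-order conditions give $\mathbf p(\mathbf q_0)\succeq\mathbf z$.

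Suppose that all traders but one never trade. The remaining trader keeps her posterior $\mathbf b\preceq\mathbf z$. By convexity, cumulative purchases $\mathbf r$ earn her at most $(\mathbf b-\mathbf p(\mathbf q_0))\cdot\mathbf r\le0$ in expectation. So her undiscounted partial sums have nonpositive expectation. The discounted partial sums are nonnegative combinations of these. □

Since $\boldsymbol\pi\in\Delta_n$ and $\boldsymbol\pi\preceq\mathbf z(\mu_\infty)$, we also have
$$\|\mathbf p_k-\boldsymbol\pi\|\le t(\mathbf p_k)+2\|(\mathbf z(\mu_\infty)-\mathbf p_k)_+\|.\tag{1}$$

We next check that statements about all equilibria are not vacuous. The argument adapts the truncation method of Fudenberg and Levine [1983] to unbounded payoffs.

**PROPOSITION 3.3.** *In a market with Bounded Loss and $\nabla c_k\in[0,P]^n$, an equilibrium always exists.*

PROOF. Forbid strategic trades after period $T$. The resulting game is finite with perfect recall, so it has an equilibrium in behavior strategies. The proofs of $V_k\ge0$ and of Lemma 3.2(b) apply to it, and give $\mathbb EV_k=O(k)$ uniformly in $T$.

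From $\mathbb Ey_l=\mathbb EV_l-\delta\,\mathbb EV_{l+1}$ we get $\sum_{l\le k}\mathbb Ey_l\ge-\mathbb EV_{k+1}$. Thus $\mathbb EW_k\le L+P\eta k+\mathbb EV_{k+1}$, and
$$\mathbb E|x_k|\le\mathbb EW_{k-1}+\mathbb EW_k=O(k)$$
uniformly in $T$.

There are countably many information sets, so these equilibria converge pointwise along a subsequence. Finite-horizon expectations converge, and the last bound makes the discounted tails uniformly small. Hence the limit profile has summable profits and the payoffs converge.

A profitable deviation from the limit remains profitable when stopped at some finite period. By continuity it would be profitable in a truncated game for large $T$, a contradiction. □

## 4. INFORMATION LOSS

### 4.1. Markets Without Overround

A duality-based market has zero overround exactly when $\mathbb Y=\Delta_n$, as in the logarithmic market scoring rule [Hanson 2003]. Its belief sets are single points, yet its prices can be almost completely wrong.

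**THEOREM 4.1.** *Fix a duality-based market with $\mathbb Y=\Delta_n$ and $\mathbf q_0=\mathbf 0$, any $N\ge1$, and $\epsilon>0$. Suppose that $X=2$ is common knowledge and that every noise order is $\mathbf e_1$. There are arrival probabilities and a discount factor $\delta<1$ for which every equilibrium satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k\le T}\mathbb E\,p_{k,1}\ge1-\epsilon .$$

PROOF. Add a constant to $C$ so that $0\le C(\mathbf q)-\max_iq_i\le M$ for some $M$. The profit from a trade is the decrease it causes in $D(\mathbf q)=C(\mathbf q)-q_2\ge0$. Adding a multiple of $\mathbf 1$ to $\mathbf q$ leaves $D$ unchanged.

Fix an integer $h>M$. A *reset* is the purchase that moves $\mathbf q$ to $(\max_iq_i)\mathbf 1+h\mathbf e_1$. Before period $k$, all coordinates are multiples of $2^{-k}$ and at most $4^k/3$, so a reset is available for all large $k$.

A reset earns at least $-C(h\mathbf e_1)\ge-(h+M)$. If exactly $d$ periods separate it from the previous reset and all of them are noise, then by convexity it earns
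$$C((h+d)\mathbf e_1)-C(h\mathbf e_1)\ge d\,\frac{C(h\mathbf e_1)-C(\mathbf 0)}h\ge d\Big(1-\frac Mh\Big).$$

Suppose that trader 1 resets at each of her moves from period $k$ on. Whatever the others do, her expected profit in period $k+m$ is at least
$$a_m=\lambda_1\Big[\Big(1-\frac Mh\Big)\lambda_1\sum_{d=0}^{m-1}d\lambda_0^d-(h+M)\Big(1-\lambda_1\sum_{d=0}^{m-1}\lambda_0^d\Big)\Big].$$
The limit of $a_m$ is continuous in $\lambda_1$, and equals $(1-M/h)\lambda_0$ at $\lambda_1=1-\lambda_0$. Choose $h$ large, $\lambda_0$ near 1, and then $\lambda_1$ near $1-\lambda_0$ (equal to it if $N=1$), so that this limit exceeds $1-\epsilon$. For $\delta$ near 1 we then have $(1-\delta)\sum_m\delta^ma_m\ge1-\epsilon$.

This deviation is unprofitable in equilibrium, and the other traders' shares are nonnegative. So $(1-\delta)\mathbb EV_k\ge1-\epsilon$ for all large $k$. Lemma 3.2(b) gives $\sum_{k\le T}\mathbb Eg_k\ge(1-\epsilon)T-O(1)$. Finally, $g_k\le p_{k+1,1}$ by convexity. □

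### 4.2. The Loss of a Curved Price Space

Some restriction on signals is needed, since even a frictionless market can fail to learn the parity of two bits. We use the standard one from auction theory [Milgrom and Weber 1982]. For a vector $\mathbf x$, let $x^{>i}=\sum_{l>i}x_l$. An environment is *monotone* if:

- $S$ is a product of finite totally ordered sets;
- $\mu$ is strictly positive and *affiliated*, that is, $\mu(s\vee s')\mu(s\wedge s')\ge\mu(s)\mu(s')$;
- each $f^{>i}$ is nondecreasing in $s$.

Independent signals are affiliated. The *equilibrium loss* of a market with $N$ traders is the supremum of
$$\operatorname{avg}\big(p_k^{>i}-f^{>i}(s)\big)^2$$
over $i$, monotone environments, initial states, arrival probabilities, discount factors, noise rules, and equilibria. By Theorem 4.1, it equals 1 at zero overround.

**THEOREM 4.2.** *Let $N\ge2$. The equilibrium loss of every LV market with overround $t\in(0,1]$ is within absolute constant factors of*
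$$\ell_N(t)=\begin{cases}\min\{1,\ Nt/\ln(e/t)\}&\text{if }t>2^{-N},\\ t^{N/(N-1)}&\text{if }t\le2^{-N}.\end{cases}$$

The constants do not depend on $n$, $N$, $\mathbb Y$, or $R$. We prove the upper bound in two steps. Lemma 4.3 shows that trading preserves affiliation. Lemma 4.4 shows that under affiliation, substantial remaining uncertainty forces some trader to hold a strong signal. The lower bound uses the tribes events of Ben-Or and Linial [1985].

**LEMMA 4.3.** *In a monotone environment, $\mu_\infty$ is almost surely supported on a product set, on which it is strictly positive and affiliated.*

PROOF. A mover's action depends only on her own signal and the public history. So the law of $s$ given $\mathcal F_k$ is proportional to $\mu(s)\prod_jh_{j,k}(s_j)$, where each $h_{j,k}\ge0$ can be scaled to have maximum 1. The normalizing constant is then at least $\min_s\mu(s)>0$.

Passing to a subsequence gives $\mu_\infty(s)\propto\mu(s)\prod_jh_j(s_j)$. Such factors contribute equally to both sides of the affiliation inequality. □

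The next lemma belongs to the theory of influences begun by Kahn et al. [1988]. Its proof combines the monotone coupling of Graham and Grimmett [2006] with the dyadic encoding of Bourgain et al. [1992]. We use three published facts.

**(F1)** [Milgrom and Weber 1982, Theorem 5] Under an affiliated law, the conditional expectation of a nondecreasing function given any set of coordinates is nondecreasing in those coordinates.

**(F2)** [Talagrand 1994] Give $\{0,1\}^m$ the uniform measure, and let $D_lG$ be the change in a real function $G$ when bit $l$ is flipped. For an absolute constant $K_0$,
$$\operatorname{Var}G\le K_0\sum_{l:\,D_lG\not\equiv0}\frac{\|D_lG\|_{L^2}^2}{\ln\big(e\|D_lG\|_{L^2}/\|D_lG\|_{L^1}\big)} .$$

**(F3)** [Loomis and Whitney 1949] If a finite union of boxes in $\mathbb R^N$ has volume $v$, then $v^{N-1}$ is at most the product of the volumes of its projections onto the $N$ coordinate hyperplanes.

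**LEMMA 4.4.** *Let $\nu$ be strictly positive and affiliated on a product of $N\ge2$ finite totally ordered sets, and let $F$ be nondecreasing with values in $[0,1]$. Suppose that for each $j$, the values of $\mathbb E_\nu[F\mid s_j]$ differ by at most $t\in(0,1]$. Then, for an absolute constant $K$,*
$$\operatorname{Var}_\nu F\le KNt/\ln(e/t).$$
*If $t\le2^{-N}$, then also $\operatorname{Var}_\nu F\le64\,t^{N/(N-1)}$.*

PROOF. *Reduction to independent coordinates.* Let $u$ be uniform on $[0,1]^N$. Successively let $s_j(u)$ be the $u_j$-quantile of the law of $s_j$ given the earlier coordinates $s_{<j}(u)$. The values $u_j=0$ and $u_j=1$ give the lowest and highest signals. Then $s(u)$ has law $\nu$, and it is nondecreasing in $u$ by (F1).

Put $G(u)=F(s(u))$ and $I_j(G)=\mathbb E[G|_{u_j=1}-G|_{u_j=0}]$. The function $\phi(s_{<j})=\mathbb E_\nu[F\mid s_{<j},\,s_j=\max]$ is nondecreasing by (F1). Using (F1) again,
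$$\mathbb E[G|_{u_j=1}]=\mathbb E_\nu\phi\le\mathbb E_\nu[\phi\mid s_j=\max]=\mathbb E_\nu[F\mid s_j=\max].$$
The reverse inequality holds for $u_j=0$ and the lowest signal. Hence $I_j(G)\le t$.

*The first bound.* Let $G_d$ be the average of $G$ over dyadic cubes of side $2^{-d}$, viewed as a function of $Nd$ binary digits. It is nondecreasing, its expected range along coordinate $j$ is at most $t$, and $\operatorname{Var}G_d\to\operatorname{Var}G$.

For a nondecreasing function on $\{0,\dots,2^d-1\}$, the increments over all steps of length $2^{d-l}$ sum to at most $2^{d-l}$ times its range. Thus flipping digit $l$ of coordinate $j$ changes $G_d$ by a function $D$ with
$$I:=\|D\|_{L^1}\le2^{1-l}t.$$
Since $|D|\le1$, we have $I\le\|D\|_{L^2}\le\sqrt I$. The function $x^2/\ln(ex/I)$ increases for $x\ge I$. So this digit's term in (F2) is at most $I/\ln(e/\sqrt I)\le2I/\ln(e/t)$. Summing over all digits proves the bound with $K=4K_0$.

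*The second bound.* For $a\in[0,1]$, let $A_a$ be $\{G>a\}$ or its complement, chosen to have volume $v_a\le1/2$. Let $I_j(a)=I_j(\mathbf 1[G>a])$, so that $\int_0^1I_j(a)\,da\le t$. The slices of $A_a$ along coordinate $j$ are nested, so its projection has volume at most $v_a+I_j(a)$. By (F3) and the AM–GM inequality,
$$\int_0^1\big(v_a^{1-1/N}-v_a\big)\,da\le t.\tag{2}$$
Up to an additive constant, $G=\int_0^1\pm\mathbf 1_{A_a}\,da$. Write this as $G'+G''$, where $G'$ collects the levels with $v_a\le2^{-N}$. Let $\kappa=N/(N-1)\le2$.

On the levels of $G'$, the integrand in (2) is at least $\frac12v_a^{1/\kappa}$. Minkowski's inequality gives $\|G'\|_{L^\kappa}\le2t$. Since $|G'|\le1$, it follows that $\|G'\|_{L^2}^2\le4t^\kappa$.

On the other levels, the integrand is at least
$$\frac{v_a\ln(1/v_a)}N\ge\frac{2^{-N/2}\sqrt{v_a}}3.$$
As $\sqrt v\ln(1/v)$ is unimodal, this need only be checked at $v=2^{-N}$ and $v=1/2$. Minkowski's inequality now gives $\|G''\|_{L^2}^2\le9\cdot2^Nt^2$, which is at most $36t^\kappa$ when $t\le2^{-N}$. Therefore $\operatorname{Var}G\le(2+6)^2t^\kappa$. □

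A *tribes event* is defined as follows. Take $N$ independent bits, each equal to 1 with probability $\beta$, and $m=\lfloor N/w\rfloor$ disjoint blocks of $w$ bits. Let $A$ be the event that some block consists entirely of ones. For each $j$ and either value of $s_j$,
$$v_0\le\Pr(A\mid s_j)\le v_0+\beta^{w-1},\qquad\text{where }v_0=1-(1-\beta^w)^{m-1}.\tag{3}$$

PROOF OF THEOREM 4.2. *Upper bound.* By Theorem 3.1, almost surely some $\mathbf p\in\mathbb Y$ dominates every private posterior $\mathbf b$ of $\mu_\infty$. This forces $p^{>i}-t\le b^{>i}\le p^{>i}$. Lemmas 4.3 and 4.4 give $\operatorname{Var}_{\mu_\infty}f^{>i}=O(\ell_N(t))$. Conditioning on $\mathcal F_\infty$,
$$\mathbb E\big(p_k^{>i}-f^{>i}(s)\big)^2=\mathbb E\big(p_k^{>i}-\pi^{>i}\big)^2+\mathbb E\operatorname{Var}_{\mu_\infty}f^{>i}.$$
By (1) and Theorem 3.1, the long-run average of the first term is at most $t^2\le\ell_N(t)$.

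*Lower bound.* We first find a tribes event with $\beta^{w-1}\le t$ and $\ell_N(t)/96\le\Pr(A)\le1/2$. If $t\le2^{-N}$, take $w=N$ and $\beta=t^{1/(N-1)}$.

Otherwise let $\epsilon$ be the largest number at most $\min\{t,1/4\}$ for which $Q:=N\epsilon/\log_2(1/\epsilon)\le1$. Then $\epsilon\ge2^{-N}$. One of $Q=1$, $\epsilon=1/4$, or $\epsilon=t$ holds, and in each case $Q\ge\ell_N(t)/4$. Take
$$w=\lceil\log_2(1/\epsilon)\rceil\in[2,N],\qquad\beta=\epsilon^{1/(w-1)}\in[1/4,1/2].$$
We have $N/(3\log_2(1/\epsilon))\le m\le N/\log_2(1/\epsilon)$, so $Q/12\le m\beta^w\le1/2$. Hence $Q/24\le\Pr(A)\le1/2$, as required.

Now choose $\mathbf p\in\mathbb Y$ with $t(\mathbf p)=t$, and set
$$\theta=\frac{1+t/16}{1+t/2},\qquad\mathbf z=\theta\Big(\frac{\mathbf p}2+\frac{\mathbf e_1+\mathbf e_2}4\Big).$$
Then $\mathbf z/\theta\in\mathrm{extend}(\mathbb Y)$ by convexity, $t(\mathbf z)=t/16$, and $z_1,z_2\ge1/6$. Define
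$$\mathbf f(s)=\mathbf z-\frac t{32}(\mathbf e_1+\mathbf e_2)+\frac{\mathbf 1_A(s)-\Pr(A)}{32}(\mathbf e_2-\mathbf e_1).$$
This is a monotone environment, and by (3) its envelope is $\preceq\mathbf z$. Theorem 3.1(2) supplies an equilibrium with constant prices. Its loss is at least $\operatorname{Var}f^{>1}\ge\Pr(A)/2048$. □

## 5. MARKETS THAT LOSE NO INFORMATION

### 5.1. Tapering the Price Space

Call an environment *determined* if $\mathbf f(s)=\mathbf e_{X(s)}$, so that the traders together know the outcome. In this case the shape of $\mathbb Y$ matters. If the overround shrinks along with the remaining uncertainty, then learning cannot stop short of certainty. Let
$$\psi_N(v)=\frac vN\ln\frac{eN}v,\qquad\psi_N(0)=0 .$$
This function is continuous and increasing on $[0,1]$.

**THEOREM 5.1.**
1. *For each determined separable $(S,\mathbf f)$ there is a $\gamma>0$ such that every LV market with $t(\mathbf p)\le\gamma v(\mathbf p)$ on $\mathbb Y$ aggregates it under every prior.*
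2. *There is an absolute constant $c>0$ such that, for $N\ge2$, every LV market with $t(\mathbf p)\le c\,\psi_N(v(\mathbf p))$ on $\mathbb Y$ aggregates every determined monotone environment with $N$ traders.*

PROOF. It suffices to show that $\boldsymbol\pi$ is almost surely a vertex, and hence equal to $\mathbf e_X$. Indeed, Theorem 3.1 then gives $\operatorname{avg}v(\mathbf p_k)=0$. The hypothesis gives $\operatorname{avg}t(\mathbf p_k)=0$, and (1) gives aggregation.

Suppose, then, that $u:=v(\boldsymbol\pi)>0$ and that $\mathbf z(\mu_\infty)\preceq\mathbf p\in\mathbb Y$. Note that $v(\mathbf p)\le u$.

(1) Consider two distributions on $S$, each concentrated on a different outcome. They cannot have the same marginal for every trader, since their average would violate separability. By compactness, there is a $\zeta>0$ such that every such pair differs by at least $\zeta$ on some event $\{s_j=\sigma\}$.

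Both $\boldsymbol\pi$ and any private posterior $\mathbf b$ are distributions dominated by $\mathbf p$, so $|b_i-\pi_i|\le t(\mathbf p)\le\gamma u$. The two likeliest outcomes have $\pi_i\ge u/n$. For each of them, Bayes' rule gives
$$|\mu_\infty(s_j=\sigma\mid X=i)-\mu_\infty(s_j=\sigma)|\le|b_i/\pi_i-1|\le\gamma n,$$
where $\mathbf b$ is the posterior given $s_j=\sigma$. Thus $\zeta\le2\gamma n$, which is false for small $\gamma$.

(2) Let $i$ be a median outcome under $\boldsymbol\pi$. One of $\{X<i\}$ and $\{X>i\}$ has probability in $[u/2,1/2]$, so some $f^{>l}$ has variance at least $u/4$ under $\mu_\infty$.

Its conditional expectations given any one signal differ by at most $t(\mathbf p)\le\epsilon:=c\,\xi\ln(e/\xi)$, where $\xi=u/N$. For $c\le1$ we have $\epsilon\le\min\{1,\sqrt{e\xi}\}$, so $\ln(e/\epsilon)\ge\frac12\ln(e/\xi)$. Lemmas 4.3 and 4.4 yield
$$\frac u4\le\frac{KN\epsilon}{\ln(e/\epsilon)}\le2Kcu,$$
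which is false for $c<1/(8K)$. □

Ball markets meet both conditions. In particular, the ball market with parameter $c\ln(eN)/(2N)$ satisfies (2) and has overround of order $(\log N)/N$. The next result shows that the profile $\psi_N$ is optimal up to a constant factor, except exponentially close to a vertex.

**PROPOSITION 5.2.** *Let $v\in(0,1/2]$ and suppose that $w=\lceil\log_2(N/v)\rceil\le N/2$. If a duality-based market has*
$$(1-v)\,\mathbf e_1+(v+13vw/N)\,\mathbf e_2\in\mathrm{extend}(\mathbb Y),$$
*then it fails to aggregate some determined monotone environment with $N$ independent binary signals.*

PROOF. Use the tribes event of width $w$, which has $m\ge2$ blocks, and let $X=1+\mathbf 1_A$. Choose $\beta$ so that $v_0=v$. Then $v/(m-1)\le\beta^w\le2v/(m-1)$. The lower bound gives $\beta\ge1/2$. Since $m-1\ge N/(3w)$, the upper bound gives $\beta^{w-1}\le12vw/N$.

By (3), the envelope is $\preceq(1-v)\mathbf e_1+(v+12vw/N)\mathbf e_2$. Moving the given point slightly toward $\mathbf e_1$ makes it strictly larger than this in both coordinates. Theorem 3.1(2) applies. □

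When $n=2$, averaging any $\mathbf p\in\mathbb Y$ with $(1-p_1,p_1)$ gives $(1/2,\ 1/2+t(\mathbf p)/2)$. Taking $v=1/2$, we conclude that the largest overround of a two-outcome LV market that aggregates all determined monotone environments is $\Theta((\log N)/N)$.

### 5.2. The Largest Price Space for Two Outcomes

For two outcomes and unrestricted priors, the design problem has an exact solution. Fix a determined $(S,\mathbf f)$ in which both outcomes occur. Define
$$\rho(\mathbf z)=\frac{z_1z_2}{(1-z_1)(1-z_2)},\qquad\rho^*=\inf_\nu\rho(\mathbf z(\nu))\in[1,\infty],$$
where $\nu$ ranges over the distributions that give both outcomes positive probability. For finite $\rho$, let
$$\mathbb Y_\rho=\{\mathbf p\in[0,1]^2:\ p_1+p_2\ge1,\ \ p_1p_2\le\rho(1-p_1)(1-p_2)\}.$$
For $\rho>1$, the upper boundary of $\mathbb Y_\rho$ is a strictly concave, strictly decreasing arc of a hyperbola. So $\mathbb Y_\rho$ is the price space of an LV market.

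**THEOREM 5.3.** *In this setting, an LV market with $\mathbb Y\subseteq\mathbb Y_\rho$ for some $\rho<\rho^*$ aggregates under every prior. If $\rho^*<\infty$ and $\mathbb Y\not\subseteq\mathbb Y_{\rho^*}$, it fails under some prior.*

PROOF. If $\mathbf z(\nu)\preceq\mathbf p\in\mathbb Y_\rho$ and both outcomes are possible under $\nu$, then $\rho(\mathbf z(\nu))\le\rho<\rho^*$, a contradiction. So $\boldsymbol\pi$ is a vertex. On $\mathbb Y_\rho$ we have $t(\mathbf p)\le(\rho-1)v(\mathbf p)$, and aggregation follows as in Theorem 5.1.

Conversely, let $\mathbf p\in\mathbb Y\setminus\mathbb Y_{\rho^*}$. Choose $\theta<1$ with $\rho(\theta\mathbf p)>\rho^*$, and then $\nu$ with $\rho(\mathbf z(\nu))\le\rho(\theta\mathbf p)$. The number $\rho(\mathbf z(\nu))$ is the ratio of the largest to the smallest private posterior odds. Reweighting the two outcomes multiplies all these odds by a common factor and preserves the ratio. Choose the factor so that $z_1=\theta p_1$. Then $z_2\le\theta p_2$, and Theorem 3.1(2) applies. □

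For example, let the outcome be the majority of $N\ge3$ bits, with $N$ odd. Each bit value occurs at least $(N+1)/2$ times when it wins and at most $(N-1)/2$ times when it loses. So for each outcome, some signal favors it with likelihood ratio at least $(N+1)/(N-1)$. The uniform distribution on the two middle layers gives equality. Hence $\rho^*=((N+1)/(N-1))^2$, and the critical overround is exactly $1/N$.

### 5.3. One Market for Any Number of Traders

By Theorem 4.2, no LV market aggregates every monotone environment. Theorem 3.1 also covers path-dependent markets, and among these there is one that does.

We use the perspective construction of Abernethy et al. [2014], with a fee that decays in time. Let $H(\mathbf q,\alpha)=\alpha\ln\sum_ie^{q_i/\alpha}$, fix $\alpha_0>0$, and set
$$c_k(\mathbf r)=H\Big(\mathbf q_{k-1}+\mathbf r,\ \alpha_{k-1}+\frac{\|\mathbf r\|}{\sqrt k}\Big)-H(\mathbf q_{k-1},\alpha_{k-1}),\qquad\alpha_k=\alpha_{k-1}+\frac{\|\mathbf r_k\|}{\sqrt k}.$$

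**THEOREM 5.4.** *This market is arbitrage-free and loses at most $\alpha_0\ln n$ from $\mathbf q_0=\mathbf 0$. For every $N$, it aggregates every environment that is separable, is monotone, or has signals that are independent given $X$.*

PROOF. Payments telescope and $H(\mathbf q,\alpha)\ge\max_iq_i$. This gives Bounded Loss from any state, and the stated bound from $\mathbf 0$.

Let $\mathbf u\in\Delta_n$ have $u_i\propto e^{q_i/\alpha}$, and let $\mathrm{Ent}(\mathbf u)$ be its entropy. The marginal price of security $i$ is $u_i+\mathrm{Ent}(\mathbf u)/\sqrt k$. Marginal prices therefore lie in $[0,1+\ln n]$ and dominate a distribution, which excludes arbitrage. Also $t(\mathbf p_k)\le n\ln n/\sqrt k$.

The second derivative of $c_k$ along $\mathbf e_i$ is
$$\frac1\alpha\operatorname{Var}_{l\sim\mathbf u}\Big(\mathbf 1[l=i]-\frac{\ln u_l}{\sqrt k}\Big)\le\frac{2+2n}\alpha,$$
because $x\ln^2x\le1$ on $[0,1]$. Hence $\mathrm{sl}_k(a)\le a(n+1)/\alpha_{k-1}$. Since $\alpha_{k-1}\ge\alpha_0+\|\mathbf q_{k-1}-\mathbf q_0\|/\sqrt k$, Properties 2 and 3 hold, with $B(k)=O(\sqrt k)$.

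Theorem 3.1 and $t(\mathbf p_k)\to0$ now give $\mathbf z(\mu_\infty)\in\Delta_n$ almost surely. So every private posterior of $\mu_\infty$ equals $\boldsymbol\pi$. By (1), $\operatorname{avg}\|\mathbf p_k-\boldsymbol\pi\|=0$. It remains to show that $\mathbf f$ is constant on the support of $\mu_\infty$.

For separable environments, which include all those with $N=1$, this is the definition. For monotone environments, apply Lemmas 4.3 and 4.4 and let $t\to0$. In the last case, conditional independence survives multiplication by factors $h_{j,k}(s_j)$ and passage to the limit. Under $\mu_\infty$, each $s_j$ is independent of $X$ and the signals are independent given $X$. So $s$ is independent of $X$, and $\mathbf f(s)=\boldsymbol\pi$. □

## 6. CONCLUSION

Belief sets suggest that information loss vanishes at zero overround and grows gently from there. With strategic traders and persistent noise, the picture differs at both ends. Zero overround permits total failure, and positive overround has a worst-case cost that grows with the number of traders. For the environments of Section 5, tapering the overround near certainty or over time removes the loss while keeping the subsidy bounded.

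Several questions remain. Our guarantees are time averages at a fixed discount factor, and we give no convergence rates. The lower bounds that rest on Theorem 3.1(2) exhibit one bad Nash equilibrium from a chosen initial state, and do not exclude better ones. Finally, Lemma 4.3 relies on trades being attributed to their authors, and we do not know the equilibrium loss of an anonymous market.
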